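# A Threshold at One Half for Instrumental Variable Models with Bounded Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exclusion restriction can be weakened by letting an instrument change the probability of the outcome by at most $\varepsilon$, given the treatment and a latent confounder. Ramsahai (2012) computed the constraints of this model for one binary instrument and $\varepsilon=1/2$. Here the condition is imposed on each of $n$ binary instruments, with binary treatment and outcome, and $1/2$ is shown to be a threshold. For $1/2\le\varepsilon<1$, four inequalities for each pair of neighbouring instrument levels describe the model completely. For each fixed $0<\varepsilon<1/2$, every linear description needs $2^{2^n/\mathrm{poly}(n)}$ inequalities, even with auxiliary variables. This exponent is optimal up to the polynomial factor. For rational $\varepsilon$ in this range, checking a full table of probabilities against the model is NP-complete. Sharp bounds on the average causal effect are intractable for every fixed $0<\varepsilon<1$. They need $2^{2^n/\mathrm{poly}(n)}$ affine terms and, for rational $\varepsilon$, are NP-hard to compute. Both statements hold even for independent uniform instruments and data that fit the exact exclusion restriction.

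**Keywords:** instrumental variables, exclusion restriction, sensitivity analysis, causal bounds, convex polytope, extension complexity

## 1. Introduction

An instrumental variable (IV) model uses an instrument $A$ to learn about the effect of a treatment $B$ on an outcome $C$, when both depend on a latent variable $U$. It assumes randomization, $U\perp\!\!\!\perp A$, and the exclusion restriction, $C\perp\!\!\!\perp A\mid(B,U)$. These assumptions give falsifiable inequalities (Pearl, 1995; Bonet, 2001) and bounds on the average causal effect (Balke and Pearl, 1997). If $B$ and $C$ are binary, the model can be checked and the sharp bounds evaluated in time polynomial in the number of instrument levels (Richardson and Robins, 2014).

Ramsahai (2012, §7) weakened the exclusion restriction for a binary instrument by allowing $\mathrm P(C=1\mid B,A,U)$ to change by at most $\varepsilon$ with $A$. A polytope computation at $\varepsilon=1/2$ gave four inequalities and explicit causal bounds. He asked how such results could be obtained as functions of $\varepsilon$, and which values of $\varepsilon$ the data permit. This paper determines how far those results extend when there are several instruments.

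**Example 1** *A trial randomizes $n$ encouragements to take a treatment, such as a letter, a voucher and a home visit, so that $A\in\{0,1\}^n$. Each may affect the outcome directly. The analyst assumes that switching any one encouragement, with the others and $(B,U)$ fixed, changes the probability of the outcome by at most $\varepsilon$.*

For $n=1$ this is Ramsahai's model, and for $\varepsilon=0$ it is the usual IV model with $L=2^n$ levels. The data form a table with $4L$ entries. Running times are measured against the size of this table, so no difficulty below comes from having to read it. The results for fixed $\varepsilon$ are the two middle rows of Table 1.

| | Checking the model | Sharp causal bounds |
|---|---|---|
| $\varepsilon=0$ | polynomial (known) | polynomial (known) |
| $0<\varepsilon<1/2$ | NP-complete; at least $2^{L/\mathrm{poly}(n)}$ inequalities | NP-hard; at least $2^{L/\mathrm{poly}(n)}$ terms |
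| $1/2\le\varepsilon<1$ | $2nL$ explicit inequalities | NP-hard; at least $2^{L/\mathrm{poly}(n)}$ terms |
| $\varepsilon=1$ | no constraints | bounds of Manski (1990) |

Table 1: Binary treatment and outcome with $n$ binary instruments. The NP statements are for rational $\varepsilon$. The size bounds are unconditional.

The closest earlier model is that of Silva and Evans (2016). They combine Ramsahai's condition for a binary instrument with other relaxations, and compute bounds by linear programming. Other nonparametric relaxations are studied by Diegert et al. (2026) and Duarte (2026). Watson et al. (2024) and Penn et al. (2024) allow many imperfect instruments, but assume linear or homogeneous effects.

The closest lower bounds are those of Boushehrian et al. (2026), who show that sharp IV formulae need a number of terms exponential in the number of outcome levels; see also Song et al. (2024). Those bounds are polynomial for a binary outcome. The bounds here hold with every observed variable binary, and the bound on constraints allows auxiliary variables. Stable sets of graphs, which drive the proofs, were used to derive IV inequalities by Poderini et al. (2019) and Kaido and Ponomarev (2025).

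The model is defined in §2 and its constraints for $\varepsilon\ge1/2$ are derived in §3. A way of placing a graph among the instrument levels is described in §4. It is applied to constraints in §5 and to causal bounds in §6. Appendix A lists the notation and Appendix B constructs the placement.

## 2. Geometry of the Model with Several Instruments

Let $A$ take values in $Q_n=\{0,1\}^n$, and let $B,C\in\{0,1\}$. Write $d$ for Hamming distance, with $d(z,\emptyset)=\infty$. Levels at distance one are *neighbours*. A level is *even* or *odd* according to its number of ones, $|a|$. Logarithms are to base two.

The variable $U$ is independent of $A$ and has an unrestricted state space. Put
$$\delta^*_a=\mathrm P(B=1\mid A=a,U),\qquad \eta^*_{ba}=\mathrm P(C=1\mid B=b,A=a,U).$$
The assumption in Example 1 is equivalent to
$$|\eta^*_{ba}-\eta^*_{ba'}|\le\varepsilon\, d(a,a')\quad\text{for all }b,a,a'.\tag{1}$$

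A *table* is a vector $\vec v$ of probabilities $\zeta_{cb.a}=\mathrm P(C=c,B=b\mid A=a)$. Its treatment margins are $\theta_{ba}=\zeta_{0b.a}+\zeta_{1b.a}$. Let $\mathcal H^n_\varepsilon$ be the set of tables produced by models satisfying (1).

Intervention on $B$ is assumed to preserve the distribution of $(A,U)$ and the outcome mechanism. The average causal effect is therefore
$$\alpha=\sum_a\mathrm P(A=a)\,\mathrm E(\eta^*_{1a}-\eta^*_{0a}).$$
Its sharp lower bound $\underline\alpha_\varepsilon(\vec v)$ is its infimum over the models that satisfy (1) and have table $\vec v$.

A *state* is a triple $(\beta,\eta_0,\eta_1)$, where $\beta:Q_n\to\{0,1\}$ and each $\eta_b:Q_n\to[0,1]$ is $\varepsilon$-Lipschitz. Taking $U$ to be a random state gives a model with
$$\zeta_{1b.a}=\mathrm E\big[1\{\beta(a)=b\}\,\eta_b(a)\big],\qquad \zeta_{0b.a}=\mathrm E\big[1\{\beta(a)=b\}\,(1-\eta_b(a))\big].\tag{2}$$
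Conversely, every model has the same table and effect as a random state: given $U$, put $\eta_b(a)=\eta^*_{ba}$ and draw the $\beta(a)$ independently with means $\delta^*_a$. This is the convex hull representation of Dawid (2003) and Ramsahai (2012).

For fixed $\beta$, the table and the effect are affine in $(\eta_0,\eta_1)$, which ranges over a polytope with $O(nL)$ inequalities. Hence $\mathcal H^n_\varepsilon$ is the convex hull of $2^L$ polytopes. So is the set of pairs $(\vec v,\alpha)$, and in particular $\underline\alpha_\varepsilon$ is attained.

The *extension complexity* $\mathrm{xc}(\mathcal P)$ of a polytope is the least number of inequalities in a linear system, with any auxiliary variables and equations, whose solutions project onto $\mathcal P$. The disjunctive formulation of Balas (1998) describes the convex hull of a union of polytopes by one scaled copy of each system. It gives
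$$\mathrm{xc}(\mathcal H^n_\varepsilon)=O(nL\,2^L).\tag{3}$$

For rational $\varepsilon$, membership of a rational table in $\mathcal H^n_\varepsilon$ is in NP. By Carathéodory's theorem, $3L+1$ functions $\beta$ suffice to represent a member. Once they are listed, the disjunctive formulation is a linear program of polynomial size.

## 3. Complete Constraints for $\varepsilon\ge1/2$

For $b\in\{0,1\}$ and each ordered pair of neighbours $(a,a')$, consider the inequality
$$\zeta_{1b.a}+\zeta_{0b.a'}-1\le\varepsilon\,(\theta_{ba}+\theta_{ba'}-1).\tag{4}$$
There are $2nL$ of these. At $\varepsilon=1/2$ they read
$$\zeta_{1b.a}+\zeta_{0b.a'}-\zeta_{0b.a}-\zeta_{1b.a'}\le1.$$
These are Ramsahai's four constraints, applied to one instrument at a time.

**Theorem 1** *Every table in $\mathcal H^n_\varepsilon$ satisfies (4). If $1/2\le\varepsilon<1$, the converse holds for every $n$. If $0\le\varepsilon<1/2$, the converse fails for every $n\ge2$.*

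**Proof** By (2), it suffices to check necessity for a single state. If $\beta$ equals $b$ at both levels, then (4) says $\eta_b(a)-\eta_b(a')\le\varepsilon$. If it equals $b$ at exactly one, the left side is at most zero and the right side is zero. Otherwise (4) says $-1\le-\varepsilon$.

Now let $1/2\le\varepsilon<1$ and let the table satisfy (4). For each $(b,a)$, at most one outcome $c$ has $\zeta_{cb.a}>\varepsilon\theta_{ba}$. If there is one, call it *dominant* and put
$$y_{ba}=\frac{\zeta_{cb.a}-\varepsilon\theta_{ba}}{1-\varepsilon}\le\theta_{ba}.$$
Otherwise put $y_{ba}=0$. If neighbours $a,a'$ have different dominant outcomes for the same $b$, then (4) gives
$$y_{ba}+y_{ba'}\le1.\tag{5}$$

The model is built with the standard coupling for stable sets in a bipartite graph. Let $U$ be uniform on $[0,1)$. Define intervals $I_{ba}\subseteq J_{ba}$ by
$$\begin{aligned}
I_{ba}&=[0,y_{ba}), & J_{ba}&=[0,\theta_{ba}) &&\text{if }|a|+b\text{ is even},\\
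I_{ba}&=[1-y_{ba},1), & J_{ba}&=[1-\theta_{ba},1) &&\text{if }|a|+b\text{ is odd}.
\end{aligned}$$
The intervals $J_{0a}$ and $J_{1a}$ partition $[0,1)$. Put $\beta(a)=b$ when $U\in J_{ba}$.

If $(b,a)$ has a dominant outcome $c$, give $c$ probability one when $U\in I_{ba}$ and probability $\varepsilon$ otherwise. The resulting cell probability is $y_{ba}+\varepsilon(\theta_{ba}-y_{ba})=\zeta_{cb.a}$. If there is no dominant outcome, put $\eta_b(a)=\zeta_{1b.a}/\theta_{ba}$, or $1/2$ if $\theta_{ba}=0$. This reproduces the table.

Every $\eta_b(a)$ lies in $\{0,1\}\cup[1-\varepsilon,\varepsilon]$. Two such numbers differ by more than $\varepsilon$ only if they are $0$ and $1$. At neighbours $a,a'$, this would require different dominant outcomes and $U\in I_{ba}\cap I_{ba'}$. These intervals lie at opposite ends of $[0,1)$, so they are disjoint by (5). Hence (1) holds.

Finally let $\varepsilon<1/2$ and $n\ge2$. Consider a table that depends only on the first two instruments. Let $(B,C)$ equal $(1,0)$ at $00$, equal $(1,1)$ at $11$, and equal $(0,0)$ at $01$ and $10$. Each pair of neighbours is compatible with exact exclusion, so (4) holds. But $\eta_1$ must change from $0$ to $1$ in two steps, which (1) forbids. ∎

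Let $\varepsilon_{\min}(\vec v)=\inf\{\varepsilon:\vec v\in\mathcal H^n_\varepsilon\}$. Theorem 1 gives
$$\max\{\tfrac12,\varepsilon_{\min}\}=\max\left\{\tfrac12,\ \max\frac{\zeta_{1b.a}+\zeta_{0b.a'}-1}{\theta_{ba}+\theta_{ba'}-1}\right\},\tag{6}$$
where the inner maximum is over the instances of (4) with positive left side.

The proof of sufficiency uses only that the graph of neighbours is bipartite. It therefore also covers instruments with ordered levels, such as allele counts in $\{0,1,2\}^n$, when each unit step has a direct effect of at most $\varepsilon$.

## 4. Stable Sets and Instrument Levels

Let $G$ be a graph with $N$ vertices. A vector $x\in\{0,1\}^N$ is *stable* if $x_i+x_j\le1$ for every edge $ij$. Write $\mathcal S(G)$ for the convex hull of the stable vectors and $s(G)$ for their largest coordinate sum.

### 4.1 Known Lower Bounds

Three published results are used.

**(F1)** There is a constant $\Delta$ and, for all large $N$, a graph with $N$ vertices and maximum degree at most $\Delta$ such that $\mathrm{xc}(\mathcal S(G))\ge2^{\Omega(N/\log N)}$ (Göös et al., 2018, Theorem 1 and the remark after it).

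**(F2)** There is a constant $c>0$ and, for all large $N$, a graph with $N$ vertices such that every semidefinite description of $\mathcal S(G)$ has order at least $2^{N^c}$ (Lee et al., 2015). A description of order $k$ is an affine image of an affine section of the cone of positive semidefinite $k\times k$ matrices.

**(F3)** For some $\gamma_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every assignment of three colours leaves at least a fraction $\gamma_0$ of the edges monochromatic (Petrank, 1994; Feige et al., 2002).

Given a 5-regular graph $G_0$ with $N_0$ vertices, let $G$ be its Cartesian product with a triangle. It has $N=3N_0$ vertices and degree 7, and its stable sets are the proper partial 3-colourings of $G_0$.

The three cyclic shifts of a proper colouring partition $G$ into stable sets. A partial colouring that omits $t$ vertices can be completed with at most $5t$ monochromatic edges, so $t\ge\gamma_0N_0/2$ in the second case of (F3). With $\gamma=\gamma_0/6$, it is therefore NP-hard to distinguish
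$$\text{(yes)}\quad \bar p=(\tfrac13,\dots,\tfrac13)\in\mathcal S(G)\qquad\text{from}\qquad\text{(no)}\quad s(G)\le(\tfrac13-\gamma)N.\tag{7}$$

### 4.2 Placing a Graph in the Cube

Orient each edge of $G$ arbitrarily, and write $ij$ for an edge from $i$ to $j$. The following lemma is proved in Appendix B.

**Lemma 1** *For each integer $D\ge1$ there is a constant $\kappa$ with the following property. Let $G$ have $N\ge4$ vertices and maximum degree at most $\Delta\ge1$. In polynomial time one can find $n$ with $2^n\le N(\Delta\log N)^\kappa$, connected sets $W_i\subseteq Q_n$ containing even points $o_i$, and paths $\Pi_{ij}$ such that:*

*(a) $d(W_i,W_k)\ge D$ for $i\ne k$;*

*(b) for each edge $ij$, the path $\Pi_{ij}$ has length $D$ and runs from an even point of $W_i$ to a point of $W_j$;*

*(c) $d(\Pi_{ij},W_k)\ge D$ for $k\notin\{i,j\}$;*

*(d) the paths of distinct edges are at distance at least $D$.*

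By (a), (b) and the triangle inequality, the point $t$ steps along $\Pi_{ij}$ is at distance exactly $t$ from $W_i$ and exactly $D-t$ from $W_j$. Appending zero coordinates to every point preserves (a)–(d).

For the rest of the paper, put
$$W=\bigcup_iW_i,\qquad r=\lceil1/\varepsilon\rceil-1,\qquad\text{so that}\qquad r\varepsilon<1\le(r+1)\varepsilon.$$
Thus an $\varepsilon$-Lipschitz function cannot change from $0$ to $1$ within $r$ steps.

## 5. Falsifiable Constraints for $0<\varepsilon<1/2$

Below the threshold, (3) is optimal up to a factor polynomial in $n$ in the exponent.

**Theorem 2** *Fix $0<\varepsilon<1/2$. There is a constant $K=K(\varepsilon)$ such that the following hold.*

*(i) For all large $n$, $\mathrm{xc}(\mathcal H^n_\varepsilon)\ge2^{L/n^K}$, and every semidefinite description of $\mathcal H^n_\varepsilon$ has order at least $2^{L^{1/K}}$.*

*(ii) If $\varepsilon$ is rational, membership in $\mathcal H^n_\varepsilon$ is NP-complete. It remains NP-hard for strictly positive tables that are promised either to lie in $\mathcal H^n_\varepsilon$ or to be at distance at least $n^{-K}$ from it in the maximum norm.*

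The proof exhibits $\mathcal S(G)$ as an affine section of $\mathcal H^n_\varepsilon$.

### 5.1 From Stable Sets to Tables

Here $r\ge2$. Apply Lemma 1 with $D=2r+2$, so both ends of each path are even. Let $e_{ij}$ and $f_{ij}$ be the points $r$ and $r+2$ steps along $\Pi_{ij}$. Call these points and the points of $W$ *active*.

Table 2 gives each active level $a$ a prescribed outcome $c_b(a)$ under treatment $b$. It also gives a treatment $\beta_x(a)$ for each stable $x$, and a vertex of $G$ called the owner. At inactive levels put $\beta_x=0$.

| Level $a$ | $c_0(a)$ | $c_1(a)$ | $\beta_x(a)$ | Owner |
|---|---|---|---|---|
| even point of $W_i$ | 1 | 1 | $x_i$ | $i$ |
| odd point of $W_i$ | 0 | 0 | $1-x_i$ | $i$ |
| $e_{ij}$ | 1 | 0 | $1-x_i$ | $i$ |
| $f_{ij}$ | 0 | 0 | $1-x_j$ | $j$ |

Table 2: The active levels.

Two active levels $a,a'$ *clash* under $\beta$ if $d(a,a')\le r$, $\beta(a)=\beta(a')=b$ and $c_b(a)\ne c_b(a')$. For a table $\vec v$, define the linear functions
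$$\pi_i(\vec v)=\theta_{1o_i},\qquad Z(\vec v)=\sum_{a\text{ active}}\ \sum_b\ \sum_{c\ne c_b(a)}\zeta_{cb.a}.$$

**Lemma 2** *There is an affine map $p\mapsto\vec v(p)$ on $\mathbb R^N$ with $\pi(\vec v(p))=p$ and $Z(\vec v(p))=0$, which sends $\mathcal S(G)$ into $\mathcal H^n_\varepsilon$. For rational $\varepsilon$ it is computable in time polynomial in $L$.*

**Proof** Let $x$ be stable. By Lemma 1, a pair of distinct active levels within distance $r$ is of one of four kinds. None clashes under $\beta_x$.

1. Both lie in one $W_i$. Equal treatments then imply equal parities, and so equal prescribed outcomes.
2. One is $e_{ij}$ and the other lies in $W_i$. Their distance is exactly $r$, so the second has the parity of the start of $\Pi_{ij}$, which is even. Their treatments differ.
3. One is $f_{ij}$ and the other lies in $W_j$. The same argument applies at the other end of $\Pi_{ij}$.
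4. They are $e_{ij}$ and $f_{ij}$. A clash needs both treatments to be $0$, that is, $x_i=x_j=1$.

Let $S_{b,x}$ be the set of active levels $a$ with $\beta_x(a)=b$ and $c_b(a)=1$. Put
$$\eta_{b,x}(z)=\big(1-\varepsilon\,d(z,S_{b,x})\big)^+.$$
This function is $\varepsilon$-Lipschitz and vanishes beyond distance $r$ from $S_{b,x}$. Since there are no clashes, $\eta_{b,x}(a)=c_b(a)$ whenever $a$ is active and $\beta_x(a)=b$. The table $\vec v_x$ of the state $(\beta_x,\eta_{0,x},\eta_{1,x})$ therefore has $Z(\vec v_x)=0$ and $\pi(\vec v_x)=x$.

It remains to show that $\vec v_x$ is affine in $x$. Its entries at a level $z$ depend on $x$ only through the treatments at active levels within distance $r$ of $z$. Any two such levels are at distance at most $2r<D$. By Lemma 1, they all lie in one $W_i$ or in one set $W_i\cup W_j\cup\{e_{ij},f_{ij}\}$.

So these entries depend only on one $x_i$, or on $(x_i,x_j)$ for one edge. Every function on $\{0,1\}$ or on $\{(0,0),(1,0),(0,1)\}$ is affine. Writing $1_i$ for the $i$th unit vector, the map
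$$\vec v(p)=\vec v_0+\sum_ip_i(\vec v_{1_i}-\vec v_0)$$
therefore equals $\vec v_x$ at every stable $x$. The claims follow by linearity and the convexity of $\mathcal H^n_\varepsilon$. ∎

### 5.2 From Tables to Stable Sets

**Lemma 3** *Let $0\le\varepsilon'<1/r$ and $\vec v\in\mathcal H^n_{\varepsilon'}$. Then*
$$\sum_i\pi_i(\vec v)\le s(G)+\frac{2Z(\vec v)}{1-r\varepsilon'}.$$
*If $Z(\vec v)=0$, then $\pi(\vec v)\in\mathcal S(G)$.*

**Proof** Represent $\vec v$ by a random state with parameter $\varepsilon'$. The *error* at an active level $a$ is $|\eta_b(a)-c_b(a)|$, where $b=\beta(a)$. By (2), the expected total error is $Z(\vec v)$.

Call a level *faulty* if its error is at least $(1-r\varepsilon')/2$. The expected number of faulty levels is at most $2Z(\vec v)/(1-r\varepsilon')$. Two levels that are not faulty cannot clash, since $\eta_b$ would differ between them by more than $r\varepsilon'$.

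Put $X_i=1$ if $\beta(o_i)=1$ and $i$ owns no faulty level. Otherwise put $X_i=0$. If $X_i=1$, neighbours in $W_i$ must have different treatments. Since $W_i$ is connected, all its even points then have treatment $1$.

Suppose that $X_i=X_j=1$ for an edge $ij$. Both ends of $\Pi_{ij}$ have treatment $1$. To avoid clashes with them, $\beta(e_{ij})=\beta(f_{ij})=0$. But $d(e_{ij},f_{ij})=2\le r$, so these two levels clash. This contradiction shows that $X$ is stable.

Hence $\sum_i\beta(o_i)$ is at most $s(G)$ plus the number of faulty levels. Taking expectations proves the inequality. If $Z(\vec v)=0$, almost surely no level is faulty, and $\pi(\vec v)=\mathrm EX\in\mathcal S(G)$. ∎

The step $2\le r$ is the only use of $\varepsilon<1/2$ in Lemmas 2 and 3.

### 5.3 Proof of Theorem 2

Lemmas 2 and 3 give
$$\mathcal S(G)=\{p:\vec v(p)\in\mathcal H^n_\varepsilon\}.$$
Substituting $\vec v(p)$ in a linear or semidefinite description of $\mathcal H^n_\varepsilon$ therefore gives a description of $\mathcal S(G)$ of the same size.

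For large $n$, take the graph of (F1) with $N=\lfloor L/(\Delta n)^\kappa\rfloor$. It fits in $Q_n$ by Lemma 1, after zero coordinates are appended. Hence $\mathrm{xc}(\mathcal H^n_\varepsilon)\ge2^{\Omega(N/n)}$. The graph of (F2) fits when $N=\lfloor L^{1/(1+2\kappa)}\rfloor$, since its degree is at most $N$. This proves (i).

For (ii), membership in NP was shown in §2. Map an instance of (7) to the table $\vec v(\bar p)$. Lemma 1 gives $L\le N(7\log N)^\kappa\le N(7n)^\kappa$, so the reduction takes polynomial time.

In the yes case, the table lies in $\mathcal H^n_\varepsilon$. In the no case, let $\vec v\in\mathcal H^n_\varepsilon$ be at distance $\mu$ from it in the maximum norm. Then $\pi_i(\vec v)\ge\frac13-2\mu$ and $Z(\vec v)\le2L\mu$. Lemma 3 gives
$$\gamma N\le\mu\left(2N+\frac{4L}{1-r\varepsilon}\right),$$
so $\mu\ge n^{-K'}$ for some integer constant $K'$.

Finally, mix $\vec v(\bar p)$ with the table whose entries are all $1/4$, giving the latter weight $n^{-K'}/2$. The mixture is strictly positive. It stays in $\mathcal H^n_\varepsilon$ in the yes case, and stays at distance at least $n^{-K'}/2$ in the no case. ∎

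The closed form (6) thus has no efficient continuation below $1/2$, unless P = NP.

**Corollary 1** *It is NP-hard to distinguish tables with $\varepsilon_{\min}\le1/3$ from tables with $\varepsilon_{\min}\ge1/2$.*

**Proof** Construct $\vec v(\bar p)$ with $\varepsilon=1/3$, so that $r=2$. In the yes case it lies in $\mathcal H^n_{1/3}$. In the no case, Lemma 3 excludes every $\varepsilon'<1/2$. ∎

## 6. Bounds on the Average Causal Effect

A sensitivity analysis often starts from data that fit the exact IV model, and asks how far the bounds widen when direct effects are allowed. This question is hard on both sides of the threshold.

**Theorem 3** *Fix $0<\varepsilon<1$ and let $A$ be uniform on $Q_n$. There is a constant $K=K(\varepsilon)$ such that the following hold.*

*(i) For all large $n$, if $\underline\alpha_\varepsilon$ agrees on $\mathcal H^n_0$ with a maximum of $R$ affine functions of the table, then $R\ge2^{L/n^K}$.*

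*(ii) If $\varepsilon$ is rational, it is NP-hard to compute $\underline\alpha_\varepsilon(\vec v)$ to within $n^{-K}$, even for $\vec v\in\mathcal H^n_0$.*

Exchanging the two values of $C$ gives the corresponding statements for the sharp upper bound.

### 6.1 Tables That Fit the Exact Model

Apply Lemma 1 with $D=2r+1$, and append at least $r+1$ zero coordinates. In this section $e_{ij}$ and $f_{ij}$ are the points $r$ and $r+1$ steps along $\Pi_{ij}$, so they are neighbours.

Let $V_i=\{z:d(z,W_i)\le r\}$. These sets are disjoint, with $e_{ij}\in V_i$ and $f_{ij}\in V_j$. Let $\Lambda_i$ be the set of points $e_{ij}$ over the edges leaving $i$. Define the $\varepsilon$-Lipschitz functions
$$g_i(z)=\min\big\{1,\ \varepsilon\,(r+1-d(z,W_i))^+\big\},\qquad h_i(z)=\big(1-\varepsilon\,d(z,\Lambda_i)\big)^+.$$

The function $g_i$ equals $1$ on $W_i$ and vanishes outside $V_i$. The function $h_i$ vanishes beyond distance $r$ from $\Lambda_i$. By Lemma 1(d), the $h_i$ have disjoint supports, and
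$$h_i(e_{ij})=1,\qquad h_j(f_{ij})=0.\tag{8}$$

For $p\in[0,\frac12]^N$, define a table $\vec w(p)$ as follows. At $z\in V_i$ put
$$\zeta_{11.z}=1-p_i,\qquad\zeta_{01.z}=0,\qquad\zeta_{00.z}=p_ih_i(z),\qquad\zeta_{10.z}=p_i(1-h_i(z)).$$
At all other levels put $\zeta_{11.z}=1$.

This table lies in $\mathcal H^n_0$. To see this, let $U$ be a fair bit, $\eta_1\equiv1$ and $\eta_0\equiv U$. At $z\in V_i$, take $B=0$ with probability $2p_ih_i(z)$ if $U=0$, and with probability $2p_i(1-h_i(z))$ if $U=1$. Elsewhere take $B=1$.

Define the linear function
$$t(p)=\frac1L\sum_z\sum_ip_i\big(h_i(z)-g_i(z)\big).$$

**Lemma 4** *For $p\in[0,\frac12]^N$,*
$$\underline\alpha_\varepsilon(\vec w(p))\ge t(p)+\frac{1-r\varepsilon}{L}\Big(\sum_ip_i-s(G)\Big)^+.$$
*Moreover, $\underline\alpha_\varepsilon(\vec w(p))=t(p)$ if and only if $p\in\mathcal S(G)$.*

**Proof** Take any random state with table $\vec w(p)$. The zero cells and (8) show that, almost surely,
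$$\beta(z)=1\Rightarrow\eta_1(z)=1,\qquad\beta(e_{ij})=0\Rightarrow\eta_0(e_{ij})=0,\qquad\beta(f_{ij})=0\Rightarrow\eta_0(f_{ij})=1.\tag{9}$$

*The response without treatment.* Suppose $h_k(z)>0$, and let $e$ be the point of $\Lambda_k$ nearest to $z$. The event $\beta(e)=0$ has probability $p_k$. On it, $\eta_0(z)\le\varepsilon d(z,e)=1-h_k(z)$. At most one $h_k(z)$ is positive, so for every $z$,
$$\mathrm E\,\eta_0(z)\le1-\sum_kp_kh_k(z).\tag{10}$$

*The response with treatment.* Let $z\in V_i$ and $\rho=d(z,W_i)=d(z,W)$. At most $\rho$ of the appended coordinates of $z$ equal one. Changing $r+1-\rho$ of the others to one gives a level at distance $r+1$ from $W$. That level is always treated, so $\eta_1=1$ there. Hence $\eta_1(z)\ge1-g_i(z)$ almost surely. Together with (9), this gives, for every $z$,
$$\mathrm E\,\eta_1(z)\ge1-\sum_kp_kg_k(z).\tag{11}$$

For $z\in W$, the difference between the two sides of (11) is exactly $\mathrm E[(1-\beta(z))\eta_1(z)]$. Subtracting (10) from (11) and averaging over $z$ gives
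$$\alpha\ge t(p)+\frac1L\sum_{z\in W}\mathrm E\big[(1-\beta(z))\,\eta_1(z)\big].\tag{12}$$

*Extracting a stable set.* Call $z\in W$ *faulty* if $\beta(z)=0$ and some level within distance $r$ of $z$ is treated. Then $\eta_1(z)\ge1-r\varepsilon$. If $F$ is the number of faulty levels, (12) implies
$$\alpha\ge t(p)+(1-r\varepsilon)\,\mathrm EF/L.\tag{13}$$

Put $X_i=1$ if $\beta(o_i)=0$ and $W_i$ has no faulty level. Otherwise put $X_i=0$. If $X_i=1$, then $\beta=0$ on $W_i$ by connectedness, and hence on $V_i$. If $X_i=X_j=1$ for an edge $ij$, then (9) makes $\eta_0$ differ by one at the neighbours $e_{ij}$ and $f_{ij}$. This contradicts $\varepsilon<1$, so $X$ is stable.

It follows that $\sum_ip_i\le s(G)+\mathrm EF$, and (13) gives the stated inequality. If a model attains $\alpha=t(p)$, then $F=0$ almost surely and $p=\mathrm EX\in\mathcal S(G)$.

*Attainment.* For stable $x$, put $\beta(z)=0$ exactly when $z\in V_i$ for some $i$ with $x_i=1$. Put
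$$\eta_1=1-\sum_kx_kg_k,\qquad\eta_0=1-\sum_kx_kh_k.$$
In each sum the terms have disjoint supports. The sum is therefore also a maximum of $\varepsilon$-Lipschitz functions, and this is a state. At treated levels $\eta_1=1$.

Let $z\in V_i$ with $x_i=1$, and suppose $h_k(z)>0$ for some $k\ne i$. Then some $e_{kj}$ lies within distance $2r<D$ of $W_i$. Lemma 1(c) forces $j=i$, so $k$ is adjacent to $i$ and $x_k=0$. Hence $\eta_0(z)=1-h_i(z)$ at every untreated $z\in V_i$.

If $p\in\mathcal S(G)$, mix these states over a random stable vector with mean $p$. The mixture has table $\vec w(p)$ and effect $t(p)$. ∎

### 6.2 Proof of Theorem 3

For (ii), map an instance of (7) to $\vec w(\bar p)$. By Lemma 4, the sharp bound equals $t(\bar p)$ in the yes case. In the no case it exceeds $t(\bar p)$ by at least $(1-r\varepsilon)\gamma N/L$. With $r+1$ appended coordinates, $L\le2^{r+1}N(7\log N)^\kappa$. The table and $t(\bar p)$ are therefore computable in polynomial time, and the gap exceeds $2n^{-K}$ for a suitable $K$.

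For (i), let $G$ be a graph from (F1). Form $G'$ by adding a path with $2N$ vertices and joining vertex $i$ of $G$ to vertex $2i$ of the path. Its degree is still bounded. For $y\in[0,1]^N$, let $p(y)$ equal $y/2$ on $G$ and $1/2$ on the path.

A random stable set with these means contains exactly one of any two consecutive path vertices. So it contains all the even path vertices or all the odd ones, each with probability $1/2$. In the first case it contains no vertex of $G$. In the second it may contain any stable set of $G$. Hence $p(y)\in\mathcal S(G')$ if and only if $y\in\mathcal S(G)$.

Suppose that $\underline\alpha_\varepsilon=\max_{q\le R}\phi_q$ on $\mathcal H^n_0$, with each $\phi_q$ affine. Lemma 4, applied to $G'$, gives
$$\mathcal S(G)=\big\{y\in[0,1]^N:\ \phi_q(\vec w(p(y)))\le t(p(y))\ \text{ for }q=1,\dots,R\big\}.$$
Thus $R+2N\ge2^{\Omega(N/\log N)}$. By Lemma 1, $G'$ and the appended coordinates fit in $Q_n$ when $N=\lfloor L/n^{K'}\rfloor$, for a suitable constant $K'$ and large $n$. This proves (i). ∎

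## 7. Discussion

With several instruments, $1/2$ is the smallest positive value of $\varepsilon$ for which the model has a linear description of size polynomial in the table. At that value the constraints of Ramsahai (2012) are complete for any number of binary instruments. His explicit causal bounds have no short extension for any fixed $0<\varepsilon<1$.

The lower bounds are asymptotic and concern worst cases. The constant $K$ depends on $\varepsilon$ and has not been optimized, so they do not obstruct exact computation with a few instruments. They also leave open whether the causal bounds can be approximated in polynomial time to a fixed accuracy that does not shrink with $n$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $Q_n$, $L$, $d$ | instrument levels, their number $2^n$, and Hamming distance |
| $\zeta_{cb.a}$, $\theta_{ba}$ | $\mathrm P(C=c,B=b\mid A=a)$ and $\mathrm P(B=b\mid A=a)$ |
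| $(\beta,\eta_0,\eta_1)$ | a state: treatments and outcome probabilities at all levels |
| $\mathcal H^n_\varepsilon$, $\underline\alpha_\varepsilon$ | compatible tables and sharp lower bound on the effect |
| $r$ | the largest integer with $r\varepsilon<1$ |
| $\mathcal S(G)$, $s(G)$ | stable set polytope and stability number |
| $u^+$ | $\max\{u,0\}$ |

## Appendix B. Proof of Lemma 1

The edges are first routed through a cube with little overlap. A few more coordinates then separate the routes.

**Routing.** The following fact is due to Beneš (1965). Place a token at each point of $Q_m$ and give the tokens distinct destinations. They can reach them in $2m$ steps, each token staying still or moving to a neighbour at each step, with no two ever at the same point.

The proof is by induction, the case $m=0$ being trivial. Pair tokens whose origins differ only in the first coordinate. Also pair tokens whose destinations differ only there. The union of two perfect matchings is bipartite, so the tokens can be labelled $0$ or $1$ with paired tokens labelled differently.

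In the first step, each token sets its first coordinate to its label. Each half of the cube then has one token at every point, and these tokens have distinct destinations in the other $m-1$ coordinates. Route within the halves, and correct the first coordinate in the last step.

**Colouring.** Put $m=\lceil\log N\rceil+1$ and identify the vertices of $G$ with distinct even points of $Q_m$. Split the edges greedily into at most $2\Delta$ matchings. For each matching, route the permutation that exchanges the ends of its edges. This gives a walk from $i$ to $j$ for each edge $ij$.

Let $T_i$ consist of $i$ and the walks of the edges leaving $i$. It is connected and has at most $1+2m\Delta$ points. For each edge $ij$, the point $j$ lies in $T_i\cap T_j$.

Every point lies in at most $1+2\Delta(2m+1)$ of the sets $T_i$, and a ball of radius $D$ has at most $(m+1)^D$ points. So greedy colouring with
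$$M=1+(1+2m\Delta)(m+1)^D\big(1+2\Delta(2m+1)\big)$$
colours gives a map $\chi$ such that
$$i\ne k\ \text{ and }\ d(T_i,T_k)<D\quad\Longrightarrow\quad\chi(i)\ne\chi(k).\tag{14}$$

**Separation.** Put $\ell=2D\lceil\log M\rceil$. Encode each colour $c$ as $y_c\in Q_\ell$ by repeating each of its binary digits $2D$ times. These words are even and at mutual distance at least $D$. In $Q_\ell\times Q_\ell\times Q_D$, define the connected set
$$R_c=\big(\{y_c\}\times Q_\ell\times\{0^D\}\big)\cup\big(\{y_c\}\times\{y_c\}\times Q_D\big)\cup\big(Q_\ell\times\{y_c\}\times\{1^D\}\big).$$

If $c\ne c'$, then $d(R_c,R_{c'})\ge D$. Indeed, take one point from each set. If both come from the first two pieces, their first blocks are $y_c$ and $y_{c'}$. If both come from the last two pieces, the same holds for their second blocks. Otherwise their third blocks are $0^D$ and $1^D$.

Let $n=m+2\ell+D$. Then $2^n\le4N\,2^D(2M)^{4D}\le N(\Delta\log N)^\kappa$, with $\kappa$ depending only on $D$. Fix a shortest path $\Pi$ from $0^D$ to $1^D$, and put
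$$W_i=T_i\times R_{\chi(i)},\qquad o_i=(i,y_{\chi(i)},y_{\chi(i)},0^D),\qquad\Pi_{ij}=\{j\}\times\{y_{\chi(i)}\}\times\{y_{\chi(j)}\}\times\Pi.$$
Each $W_i$ is connected and contains the even point $o_i$. The four properties are checked in turn.

(a) Either $d(T_i,T_k)\ge D$, or the colours differ by (14) and $d(R_{\chi(i)},R_{\chi(k)})\ge D$.

(b) Since $j\in T_i\cap T_j$, the path starts in $W_i$ and ends in $W_j$. Every block of its starting point is even.

(c) This is immediate if $d(j,T_k)\ge D$. Otherwise (14) gives $\chi(k)\notin\{\chi(i),\chi(j)\}$. Every point of $W_k$ has $y_{\chi(k)}$ in one of its two middle blocks, and so is at distance at least $D$ from $\Pi_{ij}$.

(d) Take distinct edges $ij$ and $i'j'$. The claim is immediate if $d(j,j')\ge D$. Otherwise $d(T_i,T_{i'})<D$ and $d(T_j,T_{j'})<D$. Since $i\ne i'$ or $j\ne j'$, (14) shows that the two paths have different words in one of the middle blocks.

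For fixed $D$, every step takes time polynomial in $N$. ∎
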